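# The Exact Minimax Error of Budget-Dependent Stochastic Approximation for Strongly Convex Problems under Mean-Square Bias Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth, $\lambda$-strongly convex function on $\mathbb R^r$ is minimized with a gradient estimator whose bias and variance obey known bounds that depend on the computing effort. The simulator may carry a state between calls. L'Ecuyer and Yin bounded the mean square error (MSE) of stochastic approximation (SA) with such estimators. We find the smallest worst-case MSE of any algorithm, including its constant, and show that a suitably tuned SA recursion attains it.

When the bias is bounded in mean square, the minimax MSE after $N$ prescribed calls is given exactly by a scalar recursion, provided that the associated gains satisfy a stability bound. The same value holds under almost sure bias bounds if $r>N$. As a function of the total budget $C$, the minimax MSE under mean-square bounds is asymptotically determined by an explicit integral. Here we assume that reducing the bias does not lower the product of cost and variance, and that the squared bias of one call becomes negligible relative to its variance. For bias $K_bT^{-b}$ and variance $K_dT^{-d}$ at effort $T$, with $b>0$, $d\le1$, and $d<2b$, the minimax MSE is asymptotic to

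$$\frac1{\lambda^2}\Big(\frac{K_b}{1-\eta}\Big)^{2(1-\eta)}\Big(\frac{K_d}{\eta C}\Big)^{\eta},\qquad \eta=\frac{2b}{2b+1-d}.$$

Under almost sure bounds and for $r\ge2$, the budget asymptotics hold up to a factor between $1-10\sqrt{(\ln r)/r}$ and $1$.

**Key words.** stochastic approximation, biased gradient estimate, budget allocation, minimax risk, exact constants

**AMS subject classifications.** 62L20, 62C20, 90C15, 93E25

## 1. Introduction and Motivating Examples

Let $\alpha$ be a performance measure on $\mathbb R^r$, with gradient $h$ and minimizer $\theta^*$. Suppose that $h$ can only be estimated by simulation, and that more accurate estimates cost more. The SA algorithm is

$$\theta_{n+1}=\theta_n-a_n\psi_n,\qquad \psi_n=h(\theta_n)+B_n+\xi_n,\tag{1.1}$$

where $B_n$ is the conditional bias and $\xi_n$ is a martingale difference. Computing $\psi_n$ costs $T_n$, and $C_n=T_1+\dots+T_n$. We write $f\sim g$ when $f/g\to1$, and a prime denotes transposition.

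L'Ecuyer and Yin [14, Theorem 3.1] take $a_n=n^{-\gamma}$, bias at most $K_\beta n^{-\beta}$, and variance at most $K_\delta n^{-\delta}$. Their bound on the MSE has leading part

$$\frac{K_\beta^2}{\lambda_{\min}^2}\,n^{-2\beta}+\frac{3K_\delta}{2\lambda_{\min}}\,n^{-\gamma-\delta},\tag{1.2}$$

where $\lambda_{\min}$ is the least eigenvalue of the Hessian at $\theta^*$. They convert it into a rate $O(C_n^{-\eta})$ and maximize $\eta$ over polynomial effort schedules.

Much is now known about the order of the error. Dereich and Müller-Gronbach [3] prove $L^p$ bounds for general sequences and for multilevel estimators; see also Hu, Wang, Chen, and He [10]. Pasupathy et al. [17] identify efficient sampling rates for general recursions. Paing and Jacot [16] and Gupta and Li [8] study other models of costly accuracy. Lower bounds up to constant factors are given by Polyak and Tsybakov [19] for noisy function values, and by Hu et al. [9] for biased gradient oracles.

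Less is known about constants. Dvoretzky [6] found minimax gains for the unbiased scalar recursion. Lam, Zhang, and Zhang [12] optimize constants over weighted averages when the bias has an asymptotic expansion. Lam, Li, and Zhang [11] prove that central differences are nearly minimax for estimating a gradient. To our knowledge, the exact minimax error over all algorithms has not been found for the problem of [14].

We find it for smooth, $\lambda$-strongly convex objectives and mean-square bias bounds. For $\beta>0$ and $\delta>-1$, the best possible replacement for (1.2) is

$$\frac1{\lambda^2}\Big(K_\beta n^{-\beta}+\sqrt{(1+\delta)K_\delta}\;n^{-(1+\delta)/2}\Big)^2(1+o(1)).\tag{1.3}$$

We then optimize over all rules for spending a budget, including data-dependent ones. The bias and variance need not be powers of the effort.

EXAMPLE 1.1. A steady-state gradient estimated over a horizon $T$ typically has bias of order $1/T$. Its variance has order $1/T$ for perturbation analysis (IPA), order $T$ for likelihood ratios (LR), and order $1$ for LR with control variates (CLR) [14]. A run may start where the preceding one stopped, so its bias can depend on earlier noise. □

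EXAMPLE 1.2. If costs are discounted at rate $\rho$, truncation at $T$ typically gives bias of order $e^{-\rho T}$ and bounded variance. □

Our lower bounds use a simulator that spends its bias on making the optimizer appear closer to the current posterior mean. Several ingredients have precedents. Cancelling part of a signal with an admissible bias is used in [9] and in Donoho's hardest subproblems [4], and resembles Başar's correlated jammer [2]. Passing from a Gaussian prior to a norm constraint in high dimension is Pinsker's idea [18]. Using one dimension per call is familiar from exact deterministic lower bounds [5]. Our contribution is a sequential construction whose posterior variance equals the worst-case error of SA at every step.

Section 2 gives the model. Sections 3 and 4 treat the error as a function of $n$ and of the budget. Section 5 returns to the examples, and Section 6 discusses the assumptions. Proofs and computations are in two appendices.

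## 2. Model Assumptions

An *instance* consists of the function $\alpha$, a possibly random initial guess $\theta_0$, and a simulator. A call to the simulator names a point $\theta_n$ and a *specification* $(y_n,v_n,T_n)$. This is a bias bound $y_n\ge0$, a variance bound $v_n>0$, and a cost $T_n\ge1$. Let $E_n$ denote expectation given the past, the simulator's state, and the $n$th request. Then $B_n=E_n\psi_n-h(\theta_n)$ and $\xi_n=\psi_n-E_n\psi_n$.

Fix $m_0>0$ and $0<\lambda\le L$.

**(A0)** $E\|\theta_0-\theta^*\|^2\le m_0^2$.

**(A1)** For every $\theta$, with $X=\theta-\theta^*$, one has $(h(\theta)-\lambda X)'(LX-h(\theta))\ge0$.

**(A2)** Whenever the specifications are fixed in advance, $E\|B_n\|^2\le y_n^2$ and $E\|\xi_n\|^2\le v_n$ for all $n$.

**(A2′)** For all requests, $\|B_n\|\le y_n$ and $E_n\|\xi_n\|^2\le v_n$ w.p.1.

Let $\mathcal S_2$ be the class of instances satisfying (A0)–(A2). Let $\mathcal S_\infty$ be the subclass satisfying (A2′). The bias and variance conditions of [14] lie between (A2) and (A2′).

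Condition (A1) holds when $\alpha$ is $\lambda$-strongly convex with $L$-Lipschitz gradient [15, Theorem 2.1.12]. It is global, unlike the curvature condition of [14]; Section 6.2 shows that a further assumption is needed there. It can be rewritten as $\|h(\theta)-\frac{L+\lambda}2X\|\le\frac{L-\lambda}2\|X\|$, so

$$\|X-ah(\theta)\|\le(1-\lambda a)\|X\|\qquad\text{for }0\le a\le\bar a:=\frac2{\lambda+L}.\tag{2.1}$$

An *algorithm* sees $\theta_0$ and the answers $\psi_n$. It chooses its requests, its stopping time, and its final estimate by arbitrary measurable rules, possibly randomized. The *minimax MSE* is the infimum over algorithms of the supremum of the MSE over the class. SA starts from $\theta_1=\theta_0$.

## 3. The Exact MSE as a Function of $n$

In this section the sequence $(y_n,v_n)$ is prescribed. We first find the worst case of (1.1) for given gains.

**THEOREM 3.1.** *Let the gains $a_n\in[0,\bar a]$ be deterministic. Define $e_n\ge0$ by $e_1=m_0$ and*

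$$e_{n+1}^2=\big((1-\lambda a_n)e_n+a_ny_n\big)^2+a_n^2v_n.\tag{3.1}$$

(i) *In every dimension, the maximum of $E\|\theta_n-\theta^*\|^2$ over either $\mathcal S_2$ or $\mathcal S_\infty$ is $e_n^2$.*

(ii) *Let $y_n=K_\beta n^{-\beta}$, $v_n=K_\delta n^{-\delta}$, and $a_n\sim gn^{-\gamma}$, where $K_\beta,K_\delta,g,\beta,\gamma+\delta>0$ and $0<\gamma\le1$. Put*

$$\kappa=\min(2\beta,\gamma+\delta),\qquad \ell=\lambda-\frac{\kappa}{2g}1_{\{\gamma=1\}},$$

$$\bar B=K_\beta1_{\{2\beta=\kappa\}},\qquad \bar V=gK_\delta1_{\{\gamma+\delta=\kappa\}}.$$

*If $\ell>0$, then $n^\kappa e_n^2\to x^2$, where*

$$x=\frac{\bar B+\sqrt{\bar B^2+2\ell\bar V}}{2\ell}.\tag{3.2}$$

REMARK 3.1. One has $x^2\le\bar B^2/\ell^2+\bar V/\ell$. For $\gamma<1$ and $\lambda=\lambda_{\min}$, the coefficient $3/2$ in (1.2) thus drops to at most $1$, and to $1/2$ when the bias is negligible. For $\gamma=1$, $x$ diverges as $\ell\downarrow0$, so the constants in (1.2) are not valid in general. The order $n^{-\kappa}$ under conditions of this kind is known [3, Corollary 2.5].

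Minimizing (3.1) over $a_n$ leads to the recursion

$$q_n=\Big(\lambda-\frac{y_n}{m_n}\Big)_+,\qquad \frac1{m_{n+1}^2}=\frac1{m_n^2}+\frac{q_n^2}{v_n},\qquad a_n^\circ=\frac{q_nm_{n+1}^2}{v_n}.\tag{3.3}$$

Our first main result says that no other use of the observations does better.

**THEOREM 3.2.** *Start (3.3) at $m_1=m_0$.*

(i) *Every algorithm making $N$ calls has worst-case MSE at least $m_{N+1}^2$ over $\mathcal S_2$. If $r>N$, the same holds over $\mathcal S_\infty$.*

(ii) *If $a_n^\circ\le\bar a$ for $n\le N$, then SA with gains $a_n^\circ$ has worst-case MSE exactly $m_{N+1}^2$. It is therefore minimax in both situations of* (i).

The condition in (ii) holds, for example, if $v_n\ge\lambda m_0^2/\bar a$ for all $n$. The asymptotic results below do not require it.

**COROLLARY 3.3.** *Let $y_n=K_\beta n^{-\beta}$ and $v_n=K_\delta n^{-\delta}$, with $K_\beta,K_\delta,\beta>0$ and $\delta>-1$. In every dimension, the minimax MSE over $\mathcal S_2$ after $n$ calls is (1.3). It is attained asymptotically by SA with gains $\min(\bar a,gn^{-\gamma})$ for suitable $g$ and $\gamma$.*

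With fourth moments, the local curvature used in [14] can replace $\lambda$ in the upper bound.

**PROPOSITION 3.4.** *Take the sequences of Theorem 3.1(ii), and fix an instance in $\mathcal S_2$ whose Hessian at $\theta^*$ exists and has least eigenvalue $\lambda_{\min}$. Suppose that $E\|\theta_0\|^4<\infty$, $E\|B_n\|^4=O(y_n^4)$, and $E\|\xi_n\|^4=O(v_n^2)$. Let $x_{\rm loc}$ be (3.2) computed with $\lambda_{\min}$ in place of $\lambda$.*

(i) *If $\ell>0$, then $\limsup n^\kappa E\|\theta_n-\theta^*\|^2\le x_{\rm loc}^2$.*

(ii) *Let $\gamma=1$ and assume only $g\lambda_{\min}>\kappa/2$. For a known horizon $N$, use the gains $\min(\bar a,\kappa/(\lambda n))$ while $n<\epsilon N$. Then $\limsup_N N^\kappa E\|\theta_N-\theta^*\|^2\le x_{\rm loc}^2+o(1)$ as $\epsilon\downarrow0$.*

## 4. The Exact MSE as a Function of the Budget

The algorithm now chooses its specifications. Each bias level $y\in(0,\bar y]$ is available with variance bound $v(y)>0$ and cost $T(y)\ge1$. We assume the following.

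**(A3)** The functions $v$ and $T$ are continuous, and $P(y)=T(y)v(y)$ is nonincreasing.

**(A4)** $\omega(s):=\sup_{0<y\le s}y/\sqrt{v(y)}\to0$ as $s\to0$.

Let $R_2(C)$ and $R_\infty(C)$ be the minimax MSEs over $\mathcal S_2$ and $\mathcal S_\infty$, among algorithms whose total cost never exceeds $C$. For $I\ge0$, define

$$\Lambda(I)=\sup_{0<y\le\bar y}\frac{(\lambda-y\sqrt I)_+^2}{P(y)},\qquad \Psi(I)=\int_0^I\frac{dJ}{\Lambda(J)}.\tag{4.1}$$

By (3.3), $\Lambda(I)$ is the largest gain in precision per unit cost when the precision $m_n^{-2}$ equals $I$. It is positive, finite, and nonincreasing. Hence $\Psi$ is a convex increasing bijection of $[0,\infty)$, and its inverse $\Psi^{-1}$ is concave.

Consider the following deterministic tuning of (1.1). Given $e_n$, set

$$\hat y_n=\min(\lambda e_n,\bar y),\qquad \epsilon_n=\min\big(\tfrac12,\sqrt{\omega(\hat y_n)}\big).$$

Let $y_n$ maximize $(\lambda-y/e_n)^2/P(y)$ over $[\epsilon_n\hat y_n,\hat y_n]$. With $q_n=\lambda-y_n/e_n$ and $v_n=v(y_n)$, take

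$$a_n=\min\Big(\bar a,\ \frac{q_ne_n^2}{q_n^2e_n^2+v_n}\Big),\tag{4.2}$$

and update $e_n$ by (3.1). This rule does not depend on $C$.

**THEOREM 4.1.** *Under* (A3) *and* (A4), *in every dimension,*

$$R_2(C)\sim\frac1{\Psi^{-1}(C)}\qquad\text{as }C\to\infty.\tag{4.3}$$

*The last iterate of the above SA algorithm that is completed within budget $C$ attains (4.3). Moreover, $R_\infty\le R_2$, and for $r\ge2$,*

$$\liminf_{C\to\infty}\Psi^{-1}(C)R_\infty(C)\ge1-10\varepsilon_r,\qquad \varepsilon_r=\sqrt{(\ln r)/r}.\tag{4.4}$$

Thus averaging, matrix gains, adaptive effort, and advance knowledge of the budget cannot lower the leading constant over $\mathcal S_2$.

**COROLLARY 4.2.** *Suppose that effort $T\ge1$ gives $y=K_bT^{-b}$ and $v=K_dT^{-d}$, where $K_b,K_d,b>0$, $d\le1$, and $d<2b$. With $\eta=2b/(2b+1-d)$,*

$$\lim_{C\to\infty}C^\eta R_2(C)=K^*:=\frac1{\lambda^2}\Big(\frac{K_b}{1-\eta}\Big)^{2(1-\eta)}\Big(\frac{K_d}{\eta}\Big)^\eta.\tag{4.5}$$

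*For $d=1$ this is read as $K_d/\lambda^2$. For $d<1$, the constant is also attained by*

$$T_n=\max(1,\tau n^p),\qquad a_n=\min\Big(\bar a,\frac{T_n}{\lambda C_n}\Big),\tag{4.6}$$

*where*

$$p=\frac1{2b-d},\qquad \tau=\Big(\frac{2b(2b-d)K_b^2}{(1-d)^2K_d}\Big)^p.$$

*Proof.* Put $k=(1-d)/b$, so that $\eta=2/(k+2)$ and $P(y)=K_d(K_b/y)^k$. Conditions (A3) and (A4) follow from $d\le1$ and $d<2b$. Since $\sup_{0<z<1}z^k(1-z)^2=\eta^2(1-\eta)^k$, for large $I$ we get

$$\Lambda(I)=\frac{\lambda^{k+2}\eta^2(1-\eta)^k}{K_dK_b^kI^{k/2}},\qquad \Psi(I)\sim\frac{K_dK_b^k\,I^{1/\eta}}{\lambda^{k+2}\eta(1-\eta)^k}.$$

Inversion gives (4.5). The tuning (4.6) is checked in Appendix 2. □

REMARK 4.1. In (4.6), $\lambda a_n$ is eventually the current call's share of the budget spent so far. The bias bound is kept asymptotically at the fraction $1-\eta$ of $\lambda e_n$.

## 5. Specific Setups

EXAMPLE 5.1. For the estimators of Example 1.1, Corollary 4.2 gives Table 5.1. The exponents agree with [14, Table 5.2].

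TABLE 5.1. *Minimax constants over $\mathcal S_2$ and asymptotically optimal tuning.*

| estimator | $(b,d)$ | $\eta$ | $\lambda^2K^*$ | $T_n$ | $a_n$ |
|---|---|---|---|---|---|
| IPA | $(1,1)$ | $1$ | $K_d$ | $T(y_n)$ of Section 4 | (4.2) |
| CLR | $(1,0)$ | $2/3$ | $(9K_bK_d/2)^{2/3}$ | $(4K_b^2n/K_d)^{1/2}$ | $3/(2\lambda n)$ |
| LR | $(1,-1)$ | $1/2$ | $K_b\sqrt{8K_d}$ | $(3K_b^2n/(2K_d))^{1/3}$ | $4/(3\lambda n)$ |

Optimality refers to all simulators obeying these bounds. A particular model may have further structure that can be exploited. □

EXAMPLE 5.2. In Example 1.2, let $y=K_be^{-\rho T}$ and $v=\sigma^2$. Theorem 4.1 gives

$$R_2(C)\sim\frac{\sigma^2}{2\rho\lambda^2}\,\frac{\ln C}{C};$$

see Appendix 2. The logarithm found for SA in [14, Example 5.6] is therefore unavoidable over this class. □

## 6. Further Remarks and Conclusion

**6.1. Simulators without memory.** The bias of our least favorable simulators depends on earlier noise. Consider instead the subclass of $\mathcal S_2$ in which the bias at each level is determined before the first call. Under (A3) and (A4), Appendix 2 shows that its minimax MSE is still at least $1/(2\Psi^{-1}(C))$ for large $C$. In the setting of Corollary 4.2, it is at least $(e^{-1/e}+o(1))K^*C^{-\eta}$, where $e^{-1/e}>0.69$.

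**6.2. Local curvature alone is insufficient.** Take $\alpha(\theta)=\sqrt{1+\theta^2}$, $\theta_1=0$, $a_n=1/n$, no bias, and independent Student noise with three degrees of freedom. The hypotheses of [14, Theorem 3.1] hold with $\delta=0$ and $\beta=3/4$.

Put $t_n=\sum_{i\le n}a_i$. Since $|h|\le1$, we have $|\theta_{n+1}|\ge|\sum_{i\le n}a_i\xi_i|-t_n$. By symmetry of the noise, for some $c>0$ and all $n\ge2$,

$$E\theta_{n+1}^2\ge\tfrac12t_n^2\Pr(|\xi_1|>2t_n)\ge c/\ln n.$$

The rate $O(1/n)$ stated there thus needs an additional hypothesis, such as (A1). For unbiased, light-tailed noise, weaker global conditions suffice [7, 21].

**6.3. Conclusion.** Under (A0)–(A4), the basic SA recursion with a deterministic schedule is asymptotically minimax for every way of spending the budget. We have not determined the exact asymptotic constant for $\mathcal S_\infty$ in a fixed dimension, nor for the subclass of Section 6.1.

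## Appendix 1: Proofs of the Theorems

Write $X_n=\theta_n-\theta^*$ and $\|Y\|_j=(E\|Y\|^j)^{1/j}$.

*Proof of Theorem 3.1.* (i) The noise $\xi_n$ is orthogonal in $L^2$ to $X_n-a_nh(\theta_n)-a_nB_n$. By (2.1) and Minkowski's inequality,

$$\|X_{n+1}\|_2^2\le\big((1-\lambda a_n)\|X_n\|_2+a_ny_n\big)^2+a_n^2v_n.\tag{A.1}$$

Induction gives $\|X_n\|_2\le e_n$.

For equality, take $h(\theta)=\lambda(\theta-\theta^*)$ and $\|X_1\|=m_0$. Let $u=X_n/\|X_n\|$, or any unit vector if $X_n=0$. Set $B_n=-y_nu$ and $\mu=(1-\lambda a_n)\|X_n\|+a_ny_n$. If $a_n=0$, take $\xi_n=0$. Otherwise take $\xi_n=(\mu-Z)u/a_n$, where $Z$ has conditional mean $\mu$ and takes the two values $\pm(\mu^2+a_n^2v_n)^{1/2}$. Then $E_n\|\xi_n\|^2=v_n$ and $X_{n+1}=Zu$. This instance is in $\mathcal S_\infty$, and $\|X_n\|=e_n$ for every $n$.

(ii) With $z_n=n^\kappa e_n^2$, expanding (3.1) gives

$$z_{n+1}=z_n+a_n\big[G(z_n)+o(1)(1+z_n)\big],\qquad G(z)=-2\ell z+2\bar B\sqrt z+\bar V.$$

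The function $G$ is concave and vanishes at $x^2$. Its slope there is $-c$, where $c=2\ell-\bar B/x\ge\ell$. Hence

$$z_{n+1}-x^2\le(1-ca_n)(z_n-x^2)+o(a_n)(1+z_n).\tag{A.2}$$

Since $\sum a_n=\infty$, we get $\limsup z_n\le x^2$. In particular, $z_{n+1}-z_n\to0$.

If $\bar V>0$, then $G$ has a positive lower bound on each interval $[0,x^2-\epsilon]$, which forces $\liminf z_n\ge x^2$. If $\bar V=0$, the inequality $e_{n+1}\ge(1-\lambda a_n)e_n+a_ny_n$ gives

$$\sqrt{z_{n+1}}\ge(1-\ell a_n)\sqrt{z_n}+a_n(\bar B+o(1)).$$

Thus $\liminf\sqrt{z_n}\ge\bar B/\ell=x$. □

The minimax lower bounds of Sections 3 and 4 come from the following lemma.

**LEMMA A.1.** *Consider an algorithm making at most $N$ calls. Start (3.3) at any $m_1\in(0,m_0]$, run it along the specifications that the algorithm chooses, and put $I_n=m_n^{-2}$. Suppose that the final value of $I_n$ is always at most a constant $\bar I$. Then the worst-case MSE is at least*

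(a) *$1/\bar I$ over $\mathcal S_2$;*

(b) *$1/\bar I$ over $\mathcal S_\infty$, if $r>N$;*

(c) *$(1-9\varepsilon_r)/\bar I$ over $\mathcal S_\infty$, if $r\ge2$ and $\bar I\le3rI_1$.*

*Proof.* Take $h(\theta)=\lambda(\theta-\theta^*)$. We place a prior on $\theta^*$ and bound the average MSE, so we may condition on the algorithm's random seed. If the algorithm stops early, we pad the run with uninformative steps having $q_n=0$.

Each simulator below stores $m_n$ and a center $c_n$. Both are functions of the observed history, and $c_1=\theta_0$. The answer is

$$\psi_n=\lambda(\theta_n-c_n)+Y_n,\qquad\text{where }E_nY_n=q_n(c_n-\theta^*),\tag{A.3}$$

and the center is updated by $c_{n+1}=c_n-a_n^\circ Y_n$. The bias is $-(\lambda-q_n)(c_n-\theta^*)$. Since $0\le\lambda-q_n\le y_n/m_n$,

$$\|B_n\|\le y_n\|c_n-\theta^*\|/m_n.\tag{A.4}$$

*Part* (a). Fix $s\in(0,1]$. Let $Z_0,Z_1,\dots$ be independent $N(0,\mathrm{Id}/r)$ vectors, and set

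$$\theta_0=\theta^*+sm_1Z_0,\qquad Y_n=q_n(c_n-\theta^*)+s\sqrt{v_n}\,Z_n.$$

Put $S_n=I_n(c_n-\theta^*)/s$. From (3.3),

$$S_1=\sqrt{I_1}\,Z_0,\qquad S_{n+1}=S_n-\sqrt{I_{n+1}-I_n}\,Z_n.\tag{A.5}$$

If the specifications are fixed in advance, then $I_n$ is deterministic and $E\|c_n-\theta^*\|^2=s^2m_n^2$. By (A.4), the instance is in $\mathcal S_2$ for each fixed $\theta^*$.

Now give $\theta^*$ the prior $N(0,D^2\mathrm{Id}/r)$. The observations are equivalent to $(\theta_0,Y_1,\dots,Y_N)$. The quantities $c_n,q_n,v_n$ depend only on earlier observations, so the likelihood is a product of Gaussian factors. Its logarithm is quadratic in $\theta^*$, with quadratic part $-rI_{N+1}\|\theta^*\|^2/(2s^2)$. The posterior is therefore Gaussian with covariance $w\,\mathrm{Id}/r$, where

$$w=(I_{N+1}/s^2+D^{-2})^{-1}\ge\underline w:=(\bar I/s^2+D^{-2})^{-1}.\tag{A.6}$$

Every estimate has average MSE at least $\underline w$. Take $s=1$ and let $D\to\infty$.

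*Part* (b). Let $\theta_0=0$, and let $\theta^*$ be uniform on the sphere of radius $m_1$ in $F_1=\mathbb R^r$. We maintain the following property: given the observed history, $\theta^*-c_n$ is uniform on the sphere of radius $m_n$ in a known subspace $F_n$ of dimension at least $r-n+1$.

If $q_n=0$, return $Y_n=0$ and keep the state. Otherwise define $\Delta\in(0,m_n)$ by

$$\Delta^2=m_n^2-m_{n+1}^2=a_n^\circ q_nm_n^2.$$

Draw $u$ uniformly among the unit vectors of $F_n$ satisfying $u'(\theta^*-c_n)=\Delta$. This is possible because $\dim F_n\ge2$. Return $Y_n=-\Delta u/a_n^\circ$.

For fixed $\theta^*$, symmetry gives $E_nu=\Delta(\theta^*-c_n)/m_n^2$, so (A.3) holds. The conditional variance of $Y_n$ is

$$\frac{\Delta^2}{(a_n^\circ)^2}-q_n^2m_n^2=\frac{v_nm_n^2}{m_{n+1}^2}-q_n^2m_n^2=v_n.$$

Since $\|c_n-\theta^*\|=m_n$, (A.4) shows that (A2′) holds.

The answer reveals exactly $u$. Given the earlier history, the joint law of $(u,\theta^*-c_n)$ is invariant under the orthogonal group of $F_n$. Hence, given $u$, the vector $\theta^*-c_{n+1}=\theta^*-c_n-\Delta u$ is uniform on the sphere of radius $m_{n+1}$ in $F_{n+1}=F_n\cap u^\perp$. This preserves the property. The final posterior has mean $c_{N+1}$ and total variance $m_{N+1}^2\ge1/\bar I$. Any calls after the $N$th may be answered exactly.

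*Part* (c). Write $\varepsilon=\varepsilon_r$. We may assume $9\varepsilon<1$, which implies $r>500$. Use the simulator of part (a) with $s^2=1/(1+6\varepsilon)$.

We control its bias by the method of mixtures [20]. By (A.5), $\exp(\zeta'S_n-\|\zeta\|^2I_n/(2r))$ is a mean-one martingale for each $\zeta\in\mathbb R^r$, also when the specifications are adaptive. Integrating over $\zeta$ with law $N(0,(r/t)\mathrm{Id})$, for $t>0$, gives the mean-one martingale

$$\Big(\frac t{t+I_n}\Big)^{r/2}\exp\Big(\frac{r\|S_n\|^2}{2(t+I_n)}\Big).$$

By the maximal inequality, it stays below $r$ with probability at least $1-1/r$. On that event,

$$\|S_n\|^2\le(t+I_n)(I_n/t+2\varepsilon^2)\quad\text{for all }n.$$

If $t=J/\varepsilon$ and $J\le I_n\le2J$, the right side is at most $(1+6\varepsilon)I_n$. Cover $[I_1,\bar I]$ by at most $1+\log_2(3r)$ intervals $[J,2J]$. Outside an event of probability at most $(1+\log_2(3r))/r$, we then have $\|c_n-\theta^*\|\le m_n$, and hence $\|B_n\|\le y_n$, throughout the run.

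Modify the simulator by projecting $B_n$ onto the ball of radius $y_n$. The modified instance is in $\mathcal S_\infty$. Its run coincides with the original one outside the exceptional event.

We use two standard facts. Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean [1]. Also, $\Pr(\chi_r^2\le r-2\sqrt{rt})\le e^{-t}$ for $t>0$ [13, Lemma 1]. By (A.6), the estimate $\hat\theta$ in the original run therefore satisfies

$$\Pr\big(\|\hat\theta-\theta^*\|^2\le(1-2\varepsilon)\underline w\big)\le1/r.$$

Letting $D\to\infty$, the worst-case MSE over the modified instances is at least

$$\frac{1-2\varepsilon}{1+6\varepsilon}\Big(1-\frac{2+\log_2(3r)}r\Big)\frac1{\bar I}\ge\frac{(1-8\varepsilon)(1-\varepsilon)}{\bar I}\ge\frac{1-9\varepsilon}{\bar I}.\qquad\square$$

*Proof of Theorem 3.2.* Part (i) is Lemma A.1(a) and (b) with $\bar I=m_{N+1}^{-2}$.

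For (ii), suppose that $e_n=m_n$. If $q_n=0$, then $a_n^\circ=0$ and neither sequence changes. If $q_n>0$, the right side of (3.1) is $m_n^2(1-a_nq_n)^2+a_n^2v_n$. At $a_n=a_n^\circ=q_nm_n^2/(q_n^2m_n^2+v_n)$, this equals $m_{n+1}^2$. Thus $e_{N+1}=m_{N+1}$, and Theorem 3.1(i) applies. □

*Proof of Corollary 3.3.* Suppose first that $2\beta<1+\delta$. Choose $\gamma\in(0,1)$ with $\gamma+\delta>2\beta$. Theorem 3.1 gives the upper bound, with $x=K_\beta/\lambda$. For the lower bound after $N$ calls, with $N$ large, use Lemma A.1(a) with $m_1=y_N/\lambda$. Then $q_n=0$ for all $n\le N$, so the MSE is at least $y_N^2/\lambda^2$.

Now let $2\beta\ge1+\delta=\kappa$, and put

$$x=\frac{\bar B+\sqrt{\kappa K_\delta}}\lambda,\qquad \gamma=1,\qquad g=x\sqrt{\kappa/K_\delta}.$$

Then $g\lambda\ge\kappa$ and $2\ell x^2=2\bar Bx+gK_\delta$. So this $x$ is (3.2), which proves the upper bound.

For the lower bound, (3.3) gives $I_n\le I_1+\lambda^2\sum_{i<n}v_i^{-1}=O(n^\kappa)$. The bounded sequence $w_n=n^{-\kappa}I_n$ satisfies

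$$w_{n+1}=w_n+\frac{f(w_n)+o(1)}n,\qquad f(w)=\frac{(\lambda-\bar B\sqrt w)_+^2}{K_\delta}-\kappa w.$$

The function $f$ is continuous and strictly decreasing, and it vanishes at $x^{-2}$. The steps tend to zero and $\sum1/n=\infty$, so $w_n\to x^{-2}$. Apply Theorem 3.2(i). □

*Proof of Proposition 3.4.* If $E[W\mid Y]=0$, expansion and Hölder's inequality give

$$\|Y+W\|_4^4\le\|Y\|_4^4+6\|Y\|_4^2\|W\|_4^2+4\|Y\|_4\|W\|_4^3+\|W\|_4^4\le(\|Y\|_4^2+4\|W\|_4^2)^2.$$

So $\|X_n\|_4$ satisfies (A.1), with $y_n$ and $v_n$ multiplied by constants. In case (i), Theorem 3.1(ii) yields $\|X_n\|_4=O(n^{-\kappa/2})$.

Fix $\lambda_1<\lambda_{\min}$ close to $\lambda_{\min}$. Use differentiability near $\theta^*$ and (2.1) away from it. They give a constant $K$ such that, for all small $a$ and all $\theta$,

$$\|X-ah(\theta)\|\le(1-a\lambda_1)\|X\|+Ka\|X\|^2.$$

Thus (A.1) eventually holds with $\lambda_1$ in place of $\lambda$ and $y_n+O(n^{-\kappa})$ in place of $y_n$. The extra term does not change $\bar B$. Apply (A.2) to $z_n=n^\kappa\|X_n\|_2^2$ and let $\lambda_1\uparrow\lambda_{\min}$.

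In case (ii), $n^{\kappa/2}\|X_n\|_4$ is bounded during the first phase, independently of $\epsilon$ and $N$. In the second phase, the $L^4$ recursion adds at most a constant times $\sum a_ny_n+(\sum a_n^2v_n)^{1/2}$ to $\|X_n\|_4$. The sums run over $\epsilon N\le n\le N$, so this is $O(N^{-\kappa/2})$ for fixed $\epsilon$. Hence (A.2), with $\lambda_1$, holds throughout the second phase. Iterating it gives $\limsup z_N\le x^2+O(\epsilon^{cg})$, with $x$ and $c$ computed from $\lambda_1$. Let $\epsilon\downarrow0$ and then $\lambda_1\uparrow\lambda_{\min}$. □

*Proof of Theorem 4.1. Step 1: the lower bounds.* Fix $\epsilon\in(0,1)$ and start (3.3) at $I_1=\epsilon\Psi^{-1}(C)$. For large $C$, we have $m_1\le m_0$. A call with $q_n>0$ has $y_n<\lambda m_1$. Therefore $y_n/\sqrt{v_n}\le\omega_C:=\omega(\lambda m_1)$, and $\omega_C\to0$. For such a call,

$$y_n\big(\sqrt{I_{n+1}}-\sqrt{I_n}\big)\le y_n\sqrt{I_{n+1}-I_n}\le\omega_Cq_n.$$

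It follows that $\lambda-y_n\sqrt{I_{n+1}}\ge(1-\omega_C)q_n$. Since $I_{n+1}-I_n=T_nq_n^2/P(y_n)$ and $\Lambda$ is nonincreasing,

$$\Psi(I_{n+1})-\Psi(I_n)\le\frac{I_{n+1}-I_n}{\Lambda(I_{n+1})}\le\frac{T_n}{(1-\omega_C)^2}.$$

This also holds when $q_n=0$. Convexity gives $\Psi(I_1)\le\epsilon C$. Summing over the calls and using the concavity of $\Psi^{-1}$, we see that every run ends with precision at most

$$\bar I=\big(\epsilon+(1-\omega_C)^{-2}\big)\Psi^{-1}(C).$$

There are at most $C$ calls, so Lemma A.1(a) applies. Letting $C\to\infty$ and then $\epsilon\downarrow0$ proves the lower bound in (4.3).

For (4.4), take $\epsilon=1/r$. Then $\bar I\le3rI_1$ for large $C$. Lemma A.1(c) gives the lower limit $(1-9\varepsilon_r)/(1+1/r)\ge1-10\varepsilon_r$.

*Step 2: the upper bound.* Consider the tuning (4.2), and now write $I_n=e_n^{-2}$. Levels $y<\epsilon_n\hat y_n$ contribute at most $\lambda^2/P(\epsilon_n\hat y_n)$ to the supremum in (4.1), by (A3). Available levels above $\hat y_n$ contribute zero. Hence

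$$q_n^2/P(y_n)\ge(1-\epsilon_n)^2\Lambda(I_n).\tag{A.7}$$

From (3.1) and (4.2), $e_{n+1}^2\le(1-a_nq_n)e_n^2$. Suppose that $e_n$ has a positive limit. Then $y_n$ stays in a compact subset of $(0,\bar y]$, so $v_n$ is bounded. By (A.7), $q_n$ is bounded away from zero, and hence so is $a_nq_n$. This forces $e_n\to0$, a contradiction.

Thus $e_n\to0$ and $\epsilon_n\to0$. For large $n$,

$$\frac{\lambda e_n}{\sqrt{v_n}}\le\frac{y_n}{\epsilon_n\sqrt{v_n}}\le\epsilon_n.$$

The second entry in (4.2) is then at most $\epsilon_n^2/\lambda$, so the cap $\bar a$ is eventually inactive. From that point on, $I_{n+1}=I_n+q_n^2/v_n\le(1+\epsilon_n^2)I_n$. By (A.7),

$$\Psi(I_{n+1})-\Psi(I_n)\ge\frac{I_{n+1}-I_n}{\Lambda(I_n)}\ge(1-\epsilon_n)^2T_n.$$

Since $C_n\to\infty$, summation gives $\Psi(I_{n+1})\ge(1-o(1))C_n$.

If $C_{n-1}\le C<C_n$, the algorithm returns $\theta_n$. Concavity of $\Psi^{-1}$ and $I_{n+1}/I_n\to1$ give $I_n\ge(1-o(1))\Psi^{-1}(C)$. By Theorem 3.1(i), the MSE is at most $1/I_n$. □

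## Appendix 2: Details for the Specific Setups

**The tuning (4.6).** Here $C_n\sim\tau n^{p+1}/(p+1)$. Theorem 3.1(ii), whose proof is unaffected by finitely many initial terms, applies with

$$\gamma=1,\qquad g=\frac{p+1}\lambda,\qquad K_\beta=K_b\tau^{-b},\qquad K_\delta=K_d\tau^{-d},$$

and $\kappa=2bp=1+dp=\eta(p+1)$. The choice of $\tau$ makes $K_\beta/(1-\eta)$ equal to $\sqrt{\kappa K_\delta}/\eta$. Call this common value $\lambda x$. Then $\lambda x=K_\beta+\sqrt{\kappa K_\delta}$ and $g=x\sqrt{\kappa/K_\delta}$, as in the proof of Corollary 3.3. Therefore

$$C_n^\eta e_n^2\to\frac1{\lambda^2}\Big(\frac\tau{p+1}\Big)^\eta\Big(\frac{K_\beta}{1-\eta}\Big)^{2(1-\eta)}\Big(\frac{\kappa K_\delta}{\eta^2}\Big)^\eta=K^*.$$

The powers of $\tau$ cancel because $\eta(1-d)=2b(1-\eta)$.

**Discounting (Example 5.2).** We have $P(y)=(\sigma^2/\rho)\ln(K_b/y)$, and (A3) and (A4) hold. For fixed $\epsilon\in(0,1)$ and large $I$,

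$$\frac{(1-\epsilon)^2\lambda^2}{P(\epsilon\lambda/\sqrt I)}\le\Lambda(I)\le\frac{\lambda^2}{P(\lambda/\sqrt I)}.$$

Thus $\Lambda(I)\sim2\rho\lambda^2/(\sigma^2\ln I)$ and $\Psi(I)\sim\sigma^2I\ln I/(2\rho\lambda^2)$. Inversion gives the stated result.

**No memory (Section 6.1).** In the proof of Lemma A.1(a), take $s=1$ and freeze $c_n=\theta_0$ and $m_n=I^{-1/2}\le m_0$. The bias at each level is then determined before the first call, and (A2) holds by (A.4). The likelihood has precision $I+\sum q_n^2/v_n\le I+C\Lambda(I)$. The minimax MSE is therefore at least $1/(I+C\Lambda(I))$.

For $I=\Psi^{-1}(C)$, we have $C=\Psi(I)\le I/\Lambda(I)$, which gives the bound $1/(2\Psi^{-1}(C))$.

In the power case, take $I=t\Psi^{-1}(C)$ with $t>0$ fixed. Then

$$I+C\Lambda(I)\sim(t+\eta t^{1-1/\eta})\Psi^{-1}(C).$$

The infimum of the factor over $t$ is $(1-\eta)^{-(1-\eta)}$, which is at most $e^{1/e}$.
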